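# The Sample Size for Exact Optimality in Stochastic Programs with Integer Recourse and Random Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-stage stochastic programs with integer recourse and $K$ scenarios, sample average approximation is known to return an exactly optimal solution with a probability that tends to one exponentially fast in the sample size $N$. This paper determines when that convergence begins. We assume pure integer recourse and a deterministic technology matrix with a fixed number $m$ of rows. The equiprobable scenarios are drawn independently from a distribution under which the right-hand side has a Lipschitz density on a box and is independent of the costs, and the expected cost has a nondegenerate interior minimum. As $K\to\infty$, the probability of exact optimality, averaged over scenario sets, equals
$$\exp\Big(-\frac{2m}{3\pi}\sqrt{K/N}\,\log K\Big)+o(1),$$
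uniformly in $N$. The exponential rate is of order $1/(K\log^2K)$, and we find its limit law. We also show that any method whose success probability stays bounded away from zero must read all but $O(K/\log^2K)$ of the scenarios, and that this order is attained.

**Keywords:** Stochastic programming, integer recourse, sample average approximation, lower bounds, random walks.

## 1 Introduction

In a two-stage stochastic program, a first stage decision is fixed while the data are still uncertain, and a recourse action is purchased once they are known. With $K$ equiprobable scenarios $\xi_k=(q_k,h_k)$, the problem is
$$\operatorname*{Min}_{x\in X}\Big\{c^Tx+\frac1K\sum_{k=1}^KQ(x,\xi_k)\Big\},\tag{1}$$
where
$$Q(x,\xi):=\inf_{y\in Y}\{q^Ty: Wy\ge h-Tx\}.\tag{2}$$
We consider the pure integer recourse model of Ahmed and Shapiro [1]. The set $X$ is a polytope, $Y\subseteq\mathbb Z^{n_2}$, the matrices $T$ and $W$ are deterministic with $m$ rows, and $W$ is integral.

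When $K$ is large, it is natural to replace the scenario set by a sample. Two guarantees for this approach are established in [1].

1. *Approximate optimality.* For a fixed accuracy, a sample size that is logarithmic in $K$ suffices.

2. *Exact optimality.* The probability of missing the exact optimum of (1) decreases exponentially in the sample size.

The second guarantee leaves open how the exponent depends on $K$, and whether sampling can reach the exact optimum with much less than the whole scenario set.

We answer these questions for scenario sets that consist of independent observations of a continuous distribution, under the regularity and interior minimum assumptions (A1)–(A3) of Section 3.1. Exact optimality then requires a sample size of order $K\log^2K$, and the success probability has an explicit limit that depends on the problem only through $m$ (Theorem 2). The best possible exponent is of order $1/(K\log^2K)$ (Theorem 3). Moreover, no method, even one that knows the underlying distribution, can leave more than $O(K/\log^2K)$ scenarios unread and retain a fixed positive chance of success (Theorem 1).

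## 2 The Sample Average Approximation Method

As in [1, 2], we work with the tender variables $\chi=Tx$, which range over the polytope $\mathcal X:=TX$. Let
$$\Phi(\chi):=\min_{x\in X}\{c^Tx:Tx=\chi\},\qquad \psi(q,z):=\inf_{y\in Y}\{q^Ty:Wy\ge z\}.$$
Since $Wy$ is integral, the recourse cost is $\Psi(\chi,\xi):=\psi(q,\lceil h-\chi\rceil)$. Draw $\xi^1,\dots,\xi^N$ independently and uniformly from the $K$ scenarios. The true problem (1) and its sample average approximation (SAA) minimize, over $\mathcal X$, the functions
$$G_K(\chi):=\Phi(\chi)+\frac1K\sum_{k=1}^K\Psi(\chi,\xi_k),\qquad \widehat G_N(\chi):=\Phi(\chi)+\frac1N\sum_{i=1}^N\Psi(\chi,\xi^i).\tag{3}$$
Let $\pi_{K,N}$ be the conditional probability, given the scenarios, that every minimizer of $\widehat G_N$ minimizes $G_K$. This is the event that every optimal first stage decision of the SAA problem solves (1). The exact optimality result of [1] has the form
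$$1-\pi_{K,N}\le |V|e^{-N\gamma},\tag{4}$$
where $V$ is a finite candidate set and $\gamma>0$. Three questions arise. (i) How large must $N$ be before $\pi_{K,N}$ is appreciable? (ii) What is the best exponent in (4)? (iii) Can another method succeed with far fewer scenarios?

Exponential convergence to an exact solution was proved for convex piecewise linear problems in [16] and for finite feasible sets in [12]. The extension to integer recourse in [1] uses the candidate set of [15]. In the convex case, Shapiro, Homem-de-Mello and Kim [17] relate the exponent to a condition number that compares variances with squared directional derivatives. Our near ties play a similar role, except that they occur at all distances from the optimum, up to the scale of the sampling error. Rates for approximate optimality with discontinuous objectives appear in [13, 14], and tight worst-case sample sizes for Lipschitz problems with integer decisions in [6]. None of these results determines the dependence on $K$ in (i)–(iii).

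On the probabilistic side, we use the cube root localization of Kim and Pollard [11] and Tanaka's construction of a random walk conditioned to stay positive [19]. The instability of the exact times of Brownian extrema underlies Warren's noise of splitting [22], and Vidmar and Warren [21] give criteria for their stability when a Brownian path is resampled on a fixed set of times. Those works concern a single Brownian motion. Here the objective is a discontinuous, nonseparable function of several variables, and we need the critical perturbation size as a function of $K$.

## 3 Structure of the True Problem

We first show that, near its minimum, $G_K$ is essentially a sum of $2m$ independent positive random walks, one for each coordinate direction. We then identify the few points at which these walks come back close to the optimal value.

### 3.1 Assumptions and Preliminary Estimates

All data other than the scenarios are fixed, and $K\to\infty$. We assume the following throughout.

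**(A1)** The scenarios $\xi_1,\dots,\xi_K$ are iid with law $P$. Under $P$, the vectors $q$ and $h$ are independent, and $h$ takes values in a box $\prod_j[\underline h_j,\overline h_j]$, on which it has a Lipschitz continuous density.

**(A2)** $\Psi$ is bounded for $\chi\in\mathcal X$, $h$ in this box, and $q$ in its support.

**(A3)** The function $G(\chi):=\Phi(\chi)+\mathbb E_P\Psi(\chi,\xi)$ has a unique minimizer $\chi^\circ$, which is interior to $\mathcal X$. Near $\chi^\circ$, $\Phi$ is affine and $G$ is twice continuously differentiable. The Hessian $\Lambda:=\nabla^2G(\chi^\circ)$ is positive definite. None of the numbers $\underline h_j-\chi_j^\circ$, $\overline h_j-\chi_j^\circ$ is an integer.

For example, take $X=[0,1]^m$, $T=W=I$, $Y=\mathbb Z^m_+$, unit costs, and independent $h_j$ with density $2(1-h_j)$ on $[0,1]$. Then $G(\chi)=\sum_j[\chi_j+(1-\chi_j)^2]$. The assumptions still hold if a small fixed charge is paid whenever $y\ne0$, which makes the recourse nonseparable.

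Put $a:=\nabla\Phi(\chi^\circ)$. Since $\Psi$ is nonincreasing in $\chi$, we have $\partial_jG\le a_j$ near $\chi^\circ$. By (A3), $\partial_jG$ takes positive values there, so $a_j>0$.

We write
$$L:=\log K,\qquad n:=K^{2/3},\qquad \kappa:=\frac{2m}{3}\sqrt{\frac2\pi},\qquad \beta:=\frac{\kappa}{\sqrt{2\pi}}=\frac{2m}{3\pi}.$$
The uniform law on the scenarios is $P_K$, and $Pf$, $P_Kf$ denote integrals. We use the max-norm $|\cdot|$, and "whp" means with probability tending to one. The constant $C$ does not depend on $K$ and may change from line to line. From now on $x$ and $y$ denote scalars.

Rescale the feasible set by $\chi=\chi^\circ+t/K$, and define
$$F(t):=K\big[G_K(\chi^\circ+t/K)-G_K(\chi^\circ)\big],\qquad f_{t,t'}(\xi):=\Psi(\chi^\circ+t/K,\xi)-\Psi(\chi^\circ+t'/K,\xi).$$
Call $u$ a *$j$-breakpoint* of $\xi$ if $h_j-\chi_j^\circ-u/K\in\mathbb Z$. Let $\mathcal B(t,x)$ be the set of $\xi$ that have, for some $j$, a $j$-breakpoint within distance $x$ of $t_j$. Then $KP(\mathcal B(t,x))\le Cx$, and $f_{t,t'}$ vanishes outside $\mathcal B(t',|t-t'|)$.

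**Lemma 1.**

*(a) Whp, for all $t,t'$ and all $x\ge\max\{L,|t-t'|\}$,*
$$KP_K(\mathcal B(t',x))\le Cx,\qquad K|(P_K-P)f_{t,t'}|+K|(P_K-P)f_{t,t'}^2|\le C\sqrt{xL}.$$

*(b) Let $\zeta_1,\dots,\zeta_k$ be iid from $P'\in\{P,P_K\}$, or drawn without replacement from $P'=P_K$. Then, for given $P'$, $t'$ and $x$,*
$$\mathbb E\sup_{|t-t'|\le x}\Big|\sum_{i=1}^k\big(f_{t,t'}(\zeta_i)-P'f_{t,t'}\big)\Big|^2\le CkP'(\mathcal B(t',x)).$$

*(c) There is $c_1>0$ such that, for every $\rho\ge1$, with probability at least $1-C\rho^{-3}$ we have $F(t)\ge c_1|t|^2/K$ whenever $|t|\ge\rho n$.*

*Proof.* (a) Divide $\mathbb R/\mathbb Z$ into arcs of length about $L/K$. By Chernoff's bound, whp each arc contains $h_j$ modulo one for at most $CL$ scenarios, for every $j$. This gives the first inequality. Bernstein's inequality and a union bound give the second for all $t,t'$ in a $1$-net of size $O(K^m)$. By the first inequality, moving to the net changes the left side by at most $CL$.

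(b) On any $k$ values of $\xi$, the functions $f_{t,t'}$ with $t'$ fixed take at most $(Ck)^m$ distinct vectors of values. They therefore form a VC-subgraph class of bounded index. For such a class, the second moment of the supremum is at most $Ck$ times the second moment of an envelope [20, Theorems 2.6.7 and 2.14.1]. We take the envelope $C1_{\mathcal B(t',x)}$. Sampling without replacement does not increase the expectation of a convex function of the sum [20, Proposition A.1.9].

(c) Continuity of $G$ and (A3) give $\mathbb EF(t)\ge2c_1|t|^2/K$ for some $c_1>0$. By (b), the claim fails on $x\le|t|<2x$ with probability at most $Cx/(x^2/K)^2=C(n/x)^3$. Sum over $x=2^i\rho n$, $i\ge0$. ∎

### 3.2 Poisson Approximation

Fix $\rho\ge1$ and call $\{|t|\le\rho n\}$ the *window*. Constants in this subsection may depend on $\rho$.

**Lemma 2.** *There are independent right continuous processes $S_1,\dots,S_m$ on $\mathbb R$, with laws not depending on $K$ or $\rho$, of the following form. The process $S_j$ vanishes at $0$, increases with slope $a_j$, and drops by iid bounded amounts $J\ge0$ at the points of a Poisson process of rate $\lambda_j$. Here $\lambda_j\mathbb EJ=a_j$ and $\sigma_j^2:=\lambda_j\mathbb EJ^2>0$. These processes can be coupled with the scenarios and with finite sets $D_j\subset\mathbb R$ of "defects" so that the following hold.*

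*(a) Whp, every $j$-breakpoint of a scenario in $[-\rho n,\rho n]$ is a point of $S_j$ or of $D_j$, and for all $t,t'$ in the window*
$$\Big|F(t)-F(t')-\sum_j\big(S_j(t_j)-S_j(t'_j)\big)\Big|\le C\sum_j\#\{u\in D_j: u\text{ lies weakly between }t_j\text{ and }t_j'\}.$$

*(b) Given the points and drops of $S_1,\dots,S_m$, the expected number of points of $D_j$ in an interval is at most $Cn^{-1/2}$ times the sum of its length and the number of points of $S_j$ in it.*

*(c) $\sup_{|s|\le\rho}\big|n^{-1/2}\big(F(ns)-\sum_jS_j(ns_j)\big)-\tfrac12s^T\Lambda s\big|\to0$ in probability.*

*(d) $KPf_{t,t'}^2=(\sigma_j^2+o(1))|t-t'|$, uniformly over $t,t'$ in the window that differ only in coordinate $j$.*

*Proof.* Call a scenario *$j$-active* if it has a $j$-breakpoint $u\in[-\rho n,\rho n]$. Only active scenarios affect $F$ in the window. A scenario is active with probability $p=O(n^{-1/2})$, and the binomial law with parameters $K,p$ is within total variation distance $p$ of the Poisson law with the same mean [3]. We may therefore let the active scenarios form a Poisson process with intensity $KP$.

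Consider a scenario that is active only in coordinate $j$. Define its type $z\in\mathbb Z^m$ by letting $z_j$ be the integer nearest to $h_j-\chi_j^\circ$, and $z_i=\lceil h_i-\chi_i^\circ\rceil$ for $i\ne j$. In the window, its recourse cost is a constant minus $J1\{t_j\ge u\}$, where
$$J=\psi(q,z+e_j)-\psi(q,z)\ge0.$$
There are finitely many types. The intensity of breakpoints of type $z$ at $u$ is the integral of the density of $h$ over a piece of the hyperplane $h_j=\chi_j^\circ+z_j+u/K$, from which the strips where another coordinate is active have been removed. By (A1) and the last condition in (A3), it equals $\lambda_{j,z}+O(n^{-1/2})$. Here $\lambda_{j,z}$ is the same integral at $u=0$ with nothing removed.

Let $S_j$ have points of type $z$ at rate $\lambda_{j,z}$, each with an independent $q$ and the corresponding drop $J$. Couple these points with the actual ones by sharing a Poisson process whose intensity is the smaller of the two. Let $D_j$ consist of the unshared points of either process in $[-\rho n,\rho n]$, together with the $j$-breakpoints there of scenarios that are active in several coordinates. This gives (a).

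Given the marked points of $S_1,\dots,S_m$, each of them is unshared with probability $O(n^{-1/2})$. The remaining defects are independent of them and have intensity $O(n^{-1/2})$. This proves (b). The intensity estimates also give (d), as well as
$$\mathbb EF(ne_j)=n(a_j-\lambda_j\mathbb EJ)+O(\sqrt n).$$
Taylor's formula gives $\mathbb EF(ns)=\sqrt n\,(\tfrac12s^T\Lambda s+o(1))$. Hence $\lambda_j\mathbb EJ=a_j>0$.

For fixed $s$, the difference $F(ns)-\sum_jS_j(ns_j)$ has mean $\mathbb EF(ns)$. It is a Poisson sum of bounded terms whose expected number is $O(\sqrt n)$, so its variance is $O(\sqrt n)$. This proves (c) pointwise. Uniformity follows from (a), because for fixed $\delta>0$, whp every interval of length $\delta n$ contains at most $C\delta\sqrt n$ defects. ∎

### 3.3 Random Walks Seen from Their Minimum

Let $Z$ be a random walk started at zero whose steps have a continuous law, mean zero and variance $v\in(0,\infty)$. Let $\tau:=\min\{i:Z_i>0\}$. By [8, Sections XII.7 and XVIII.5], $\mu:=\mathbb EZ_\tau$ is finite and
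$$\mathbb P(\tau>x)\sim\mu\sqrt{\frac{2}{\pi vx}}\qquad(x\to\infty).\tag{5}$$
A *block* consists of the first $\tau$ steps of $Z$ in reverse order. The *Tanaka walk* $R$ is the concatenation of iid blocks [19]. Let $\tau_b$ be the duration of block $b$, and let $U_b$ and $H_b$ be the total duration and height of the first $b$ blocks. Since $Z_i\le0$ for $i<\tau$,
$$R_{U_b}=H_b,\qquad R_i\ge H_b>0\quad\text{for all }i>U_{b-1}.\tag{6}$$

Put $\underline R(x):=\inf_{i\ge x}R_i$. For $x\ge1$ and $y\ge0$,
$$\mathbb P(U_b>x)\le\frac{Cb}{\sqrt x},\qquad \mathbb P\big(\max_{i\le x}Z_i\le y\big)+\mathbb P\big(\underline R(x)\le y\big)\le\frac{C(1+y)}{\sqrt x}.\tag{7}$$
The first bound follows from $\mathbb E\min\{\tau,x\}\le C\sqrt x$ and Markov's inequality. For the second, build $R$ from the successive ladder segments of $Z$, and let $b(y)$ be the first $b$ with $H_b>y$. Both events imply $U_{b(y)}>x$. Since $\mathbb Eb(y)\le C(1+y)$, Wald's identity for the truncated durations gives the bound.

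Because $\underline R(x)\ge H_1$, it follows that for every $y_0>0$,
$$\mathbb P\big(\underline R(x)\le y,\ H_1\ge y_0\big)\le C(1+1/y_0)\,y/\sqrt x\qquad(y>0).\tag{8}$$
Also, by (5), $\mathbb P(U_b\le x)\le\mathbb P(\tau\le x)^b\to0$ if $b\to\infty$ and $x=o(b^2)$.

A *meander* of length $k$ is $Z$ conditioned on $Z_1,\dots,Z_k>0$. By (5) applied to $-Z$, this event has probability $p_k\sim C'k^{-1/2}$ for some $C'>0$. Time reversal shows that $p_k=\mathbb P(k\in\{U_b\})$, and that the meander has the law of $R_0,\dots,R_k$ conditioned on $k\in\{U_b\}$. Consequently, on $\{U_b\le k\}$, its first $b$ blocks have density
$$p_{k-U_b}/p_k\tag{9}$$
relative to iid blocks. Given these blocks, the remainder is a meander of length $k-U_b$.

We need two further facts. Diffusively rescaled meanders converge to the Brownian meander [5]. A Brownian motion $B$ on a compact interval has almost surely a unique minimizer $s^*$, whose law has no atoms, and
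$$\big(B(s)-B(s^*)\big)/|s-s^*|\to\infty\qquad\text{as }s\to s^*.\tag{10}$$
Indeed, the two sides of the minimum are rescaled Brownian meanders [7], whose law is equivalent to that of a three-dimensional Bessel process [10]. For that process, (10) follows from transience by time inversion.

### 3.4 The Objective Near the Optimal Solution

When $F$ has a unique minimizer $t^*$, write
$$\Delta(t):=F(t)-F(t^*),\qquad r(t):=|t-t^*|,\qquad f_t:=f_{t,t^*}.$$
Let $x_0:=L^{3/2}$. For $x\in\{x_0,2x_0,4x_0,\dots\}$, let $\Delta_x$ be the infimum of $\Delta$ over the shell $x\le r(t)<2x$, with $\inf\emptyset=\infty$.

**Proposition 1.** *Whp $F$ has a unique minimizer $t^*$, and $|t^*|=O_P(n)$. There is a sequence $\theta_K\to0$ with $\theta_K\ge1/L$, and on an extended probability space there are sequences $(u_{j,i})_{i\in\mathbb Z}$ and $(R_{j,i})_{i\in\mathbb Z}$, $j=1,\dots,m$, with the following properties. The $2m$ "arms" $(R_{j,i})_{i\ge0}$ and $(R_{j,-i})_{i\ge0}$ are independent Tanaka walks. Their step laws do not depend on $K$ and have variance $v_j=\sigma_j^2/\lambda_j$. Moreover, whp:*

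*(a) $u_{j,i}$ increases with $i$, $u_{j,0}=t_j^*$, and for $|i|,|i'|\le K$,*
$$|u_{j,i}-u_{j,i'}|=|i-i'|/\lambda_j+O\big(\sqrt{|i-i'|L}+L\big).$$

*(b) For $r(t)\le\theta_Kn$, define $i_j$ by $u_{j,i_j}\le t_j<u_{j,i_j+1}$. Uniformly in such $t$,*
$$\Delta(t)=(1+o(1))\sum_jR_{j,i_j}+\sum_ja_j(t_j-u_{j,i_j}).$$
*If all $i_j$ are zero, then $f_t$ vanishes on all the scenarios.*

*(c) $\sum_{x\ge\theta_Kn/2}x/\Delta_x^2\le L$.*

*Proof.* By a diagonal argument, it suffices to fix $\eta>0$ and prove the assertions outside an event of probability $2\eta+o(1)$. Choose $\rho$ so that Lemma 1(c) fails with probability at most $\eta$, and apply Lemma 2.

*Step 1: The limit problem.* Let $Z_j$ record the increments of $S_j$ from $-\rho n$ to its successive Poisson points. A step is $a_j$ times an exponential variable of rate $\lambda_j$, minus $J$. Its law is continuous, with mean zero and variance $\mathbb EJ^2=v_j$. Put
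$$B_j^K(s):=n^{-1/2}Z_j\big(\lambda_jn(s+\rho)\big),\qquad s\in[-\rho,\rho],$$
with linear interpolation. By Donsker's theorem, $B^K=(B^K_j)_j$ converges to a vector $B$ of independent Brownian motions. By Lemma 2(c), up to a random constant and a uniform $o_P(1)$ error, $n^{-1/2}F(ns)$ equals
$$\Upsilon_K(s):=\sum_jB_j^K(s_j)+\tfrac12s^T\Lambda s.$$
Let $\Upsilon$ be the same expression with $B$ in place of $B^K$.

Minimizing $\Upsilon$ over all coordinates except $s_j$ leaves $B_j(s_j)$ plus a Lipschitz function that is independent of $B_j$. By the Cameron–Martin theorem, the increments of this sum have a law that is absolutely continuous with respect to Brownian motion. Hence $\Upsilon$ has almost surely a unique minimizer $s^*$ on $[-\rho,\rho]^m$, and each $s_j^*$ has no atoms. Property (10) is unaffected by subtracting a Lipschitz function, so $s_j^*$ is a strict local minimizer of $B_j$ itself.

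Divide $[-\rho,\rho]$ into equal intervals, and let $\tilde s_j$ minimize $B_j$ on the interval that contains $s_j^*$. Choose the intervals so short that $\mathbb P(\tilde s=s^*)\ge1-\eta$.

For finite $K$, let $\mathcal Q_K$ be the grid box containing a minimizer of $\Upsilon_K$, with ties broken by a fixed rule. Let $g_j$ minimize $Z_j$ over the indices corresponding to the $j$th side of $\mathcal Q_K$. Renumber the points of $S_j$ as $u_{j,i}$, so that $i=0$ corresponds to $g_j$, and put $\tilde t_j:=u_{j,0}$. The spacing estimate in (a) holds whp by Bernstein's inequality for sums of exponential variables and a union bound.

By continuous mapping, $(B^K,\tilde t/n)$ converges in distribution to $(B,\tilde s)$. Hence, if $\theta_K\to0$ slowly enough, then with probability at least $1-\eta-o(1)$,
$$F(t)-F(\tilde t)\ge\sqrt n\,L^{-1/4}\quad\text{for all $t$ in the window with }|t-\tilde t|\ge\theta_Kn/2.\tag{11}$$
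We may take $\theta_K\ge1/L$. The ball of radius $\theta_Kn$ about $\tilde t$ lies in the window whp.

*Step 2: The law of the arms.* Let $b_K:=\lfloor\theta_K^{1/4}\sqrt n\rfloor$. First use a fixed grid box $\mathcal Q$ in place of $\mathcal Q_K$. Given $g=(g_j)$, the $2m$ paths that lead from the minima to the ends of their intervals are independent meanders. They are independent of the steps outside the intervals, and their lengths are of order $n$ in probability. Let $\Theta_{\mathcal Q}$ be the collection of their first $b_K$ blocks, with a dummy value if there are fewer. Let $\Theta'$ be a corresponding collection of independent blocks.

For independent blocks, $U_{b_K}=o_P(n)$ by (7), so the density (9) tends to one in probability. Thus the law of $(g,\Theta_{\mathcal Q})$ is within total variation $o(1)$ of the product of the laws of $g$ and $\Theta'$.

The blocks in $\Theta_{\mathcal Q}$ occupy $o_P(n)$ steps, so by tightness of $B^K$ their oscillation is $o_P(\sqrt n)$. Given $(g,\Theta_{\mathcal Q})$, the remaining paths are again independent meanders. By [5], the conditional law of $B^K$ is therefore within $o_P(1)$, in the bounded Lipschitz metric, of a law that depends only on $g/n$. It follows that
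$$\mathbb E\big[\varphi(B^K);\ \Theta_{\mathcal Q}\in E\big]=\mathbb E\varphi(B)\,\mathbb P(\Theta'\in E)+o(1)$$
for each bounded Lipschitz $\varphi$, uniformly in the event $E$.

By approximation from above and below, this extends to indicators of continuity sets for $B$. Step 1 shows that $\{\mathcal Q_K=\mathcal Q\}$ is described by such a set. Summing over the finitely many boxes, we find that $\Theta_{\mathcal Q_K}$ is within total variation $o(1)$ of $\Theta'$.

We can therefore choose independent Tanaka walks such that, whp, $R_{j,i}=S_j(u_{j,i})-S_j(u_{j,0})$ throughout their first $b_K$ blocks. Since $\theta_Kn=o(b_K^2)$, these blocks whp cover all indices $|i|\le2\lambda_j\theta_Kn$.

*Step 3: The defects.* For $x=1,2,4,\dots$ up to $2\lambda_j\theta_Kn$, let $D_j(x)$ count the points of $D_j$ in $[u_{j,-2x},u_{j,2x}]$, and put $e(x):=x^{3/4}n^{-1/4}$. The points $u_{j,i}$ are determined by $S_1,\dots,S_m$. On the spacing event, Lemma 2(b) therefore gives
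$$\sum_x\frac{\mathbb E[D_j(x)\mid S_1,\dots,S_m]}{e(x)}\le C\sum_x\frac{x+L}{x^{3/4}n^{1/4}}\longrightarrow0.$$
In particular, $D_j(1)=0$ whp.

On the other hand, $\sum_xe(x)/\sqrt x=O(\theta_K^{1/4})$. By (8), with $y_0$ arbitrarily small, whp both arms of coordinate $j$ satisfy $\underline R(x)>e(x)$ for all these $x$. Hence the number of defects between $\tilde t_j$ and $t_j$ is $o(1)R_{j,i_j}$, uniformly for $|t-\tilde t|\le\theta_Kn$. Lemma 2(a) now gives (b), with $\tilde t$ in place of $t^*$.

*Step 4: Identification of the minimizer.* The formula in (b) is positive for $t\ne\tilde t$. Together with (11), this shows that $\tilde t$ is the unique minimizer in the window. Since $F(\tilde t)\le F(0)=0$, Lemma 1(c) shows that $\tilde t=t^*$.

By (11) and Lemma 1(c), the shells with $\theta_Kn/2\le x<2\rho n$ contribute $O(\sqrt L)$ to the sum in (c). For $x\ge2\rho n$ we have $\Delta_x\ge c_1x^2/(4K)$, so these shells contribute $O(1)$. ∎

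Let $\Delta_{\min}$ be the infimum of $\Delta(t)$ over those $t$ for which $f_t$ does not vanish on all the scenarios. By (6) and parts (b) and (c),
$$1/\Delta_{\min}=O_P(1).\tag{12}$$

### 3.5 Near Ties

At distance $r$ from the optimum, $\Delta$ is typically at least of order $\sqrt r$. We now describe the points where it is smaller by a factor of order $L$. For $A>0$ and $c_0:=\min_j\sigma_j/5$, put
$$\mathcal S_A:=\Big\{t:\ r(t)\ge x_0,\ \Delta(t)\le\frac{c_0A\sqrt{r(t)}}{L}\Big\},\qquad \Sigma_A:=\sum_x\min\Big\{\frac{x}{L^2\Delta_x^2},\ \frac1{(c_0A)^2}\Big\}.$$

**Proposition 2.** *For each fixed $A$ there are random points $t^1,\dots,t^\nu$ with the following properties, where*
$$r_l:=r(t^l),\qquad d_l^2:=KP_Kf_{t^l}^2,\qquad w_l:=L\Delta(t^l)/d_l.$$

*(a) The configuration $\{w_1,\dots,w_\nu\}$ converges in distribution to a Poisson process of rate $\kappa$ on $[0,A]$.*

*(b) Whp, $L^3\le r_l\le n$ and $r_{l+1}\ge Lr_l$. Also $d_l^2\sim KPf_{t^l}^2\sim\sigma_j^2r_l$ for some $j=j(l)$.*

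*(c) Whp, for each $t\in\mathcal S_A$ there is an $l$ with $|t-t^l|\le r_l/\sqrt L$ and $\Delta(t)\ge(1-o(1))\Delta(t^l)$.*

*Furthermore, for every $\eta>0$,*
$$\lim_{A\to\infty}\limsup_{K\to\infty}\mathbb P(\Sigma_A>\eta)=0.\tag{13}$$

*Proof.* Except in the last step, constants may depend on $A$.

*Step 1: The Poisson limit.* Consider an arm with parameters $\mu$ and $v$. For $b\le\sqrt n$, put
$$\tilde w_b:=\frac{\mu bL}{\sqrt{v\tau_b}},\qquad y_b:=\frac{(\mu bL)^2}{vA^2}.$$
Call block $b$ *long* if $\tau_b\ge y_b$, that is, if $\tilde w_b\le A$. By (5), for each $w>0$,
$$\mathbb P(\tilde w_b\le w)\sim\sqrt{\frac2\pi}\,\frac{w}{bL},$$
uniformly in $b$. The parameters of the arm have cancelled.

The blocks are independent and $\log\sqrt n=L/3$. Hence the pairs $(\log b/L,\tilde w_b)$ of the long blocks of all $2m$ arms converge to a Poisson process of intensity $2m\sqrt{2/\pi}$ on $[0,1/3]\times[0,A]$. In particular, whp every long block satisfies
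$$L\le b\le\sqrt n/L^2,\qquad \tau_b\le\tfrac12b^2L^{9/4},$$
and the indices of any two long blocks differ by a factor of at least $L$.

*Step 2: Isolation of the long blocks.* Whp, every long block $b$ has the following properties.

(i) The other blocks of its arm with index at most $bL^{1/4}$ have total duration at most $b^2L$.

(ii) Every other arm satisfies $\underline R(b^2L)>bL^{1/4}$.

(iii) Its own arm satisfies $R_i>bL^{1/4}$ for $U_{b-1}+y_b\le i\le U_b-b^2L$.

Given that $b$ is long, (i) and (ii) fail with probability $O(L^{-1/4})$, by independence and (7). The expected number of long blocks is bounded, so both hold whp.

For (iii), let $Z$ be the walk from which block $b$ is built, so that $R_i=H_b-Z_{U_b-i}$. If (iii) fails, then $Z_k\ge-bL^{1/4}$ at some time $k\ge b^2L$ with $\tau\ge k+y_b$. Apply the strong Markov property at the first $k\ge b^2L$ with $Z_k\ge-bL^{1/4}$. By (5) and (7), this has probability at most
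$$\frac{C}{b\sqrt L}\cdot\frac{CbL^{1/4}}{\sqrt{y_b}}\le\frac{C}{bL^{5/4}}.$$
The sum over $b\le\sqrt n$ tends to zero.

By (i) and the strong law of large numbers, long blocks satisfy $U_b\sim\tau_b$ and $H_b\sim\mu b$. To a long block on an arm of coordinate $j$, associate the point obtained from $t^*$ by replacing $t_j^*$ with $u_{j,\pm U_b}$, the sign being that of the arm. Order these points by their distance from $t^*$.

By Proposition 1, $r_l\sim\tau_b/\lambda_j=o(\theta_Kn)$ and $\Delta(t^l)\sim\mu b$. Lemmas 1(a) and 2(d) give
$$d_l^2\sim KPf_{t^l}^2\sim\sigma_j^2r_l\sim v_j\tau_b.$$
Thus $w_l\sim\tilde w_b$, and (a) and (b) follow.

*Step 3: There are no other near ties.* Let $U_b'$ be the total duration of those blocks $b'\le b$ for which $\tau_{b'}<y_{b'}$. Then $\mathbb EU_b'\le Cb\sqrt{y_b}\le Cy_b/L$. Each summand is at most $y_b$. So if $U_b'>2y_b$, the products of ordered pairs of distinct summands add up to at least $U_b'(U_b'-y_b)\ge2y_b^2$. By independence and Markov's inequality, this has probability $O(L^{-2})$. A union bound over dyadic $b$ shows that, whp,
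$$U_b'\le8y_b\qquad\text{for all }b\le\sqrt n.\tag{14}$$
Whp we also have $U_{\lceil\log L\rceil}\le L$, and $H_b\ge0.9\mu b$ for all $b\ge\log L$.

Let $t\in\mathcal S_A$. Proposition 1(c) implies $r(t)\le\theta_Kn$. Choose $j$ with $|t_j-t_j^*|=r(t)$, and consider the corresponding arm at the index $i:=|i_j|\sim\lambda_jr(t)$. Proposition 1(b) gives
$$R_i\le A\sqrt{v_ji}/(4L).$$
Since $L<i=o(n)$, this index lies in a block $b'$ with $\log L\le b'\le\sqrt n$. From $R_i\ge H_{b'}\ge0.9\mu b'$ we get $i\ge12y_{b'}$.

By (14), there is a long block $b\le b'$. The last such block satisfies
$$12y_{b'}\le i\le U_{b'}\le U_b+8y_{b'}.$$
Therefore $4y_{b'}\le U_b\le b^2L^{9/4}$ and $i\le3U_b$. It follows that $b'$ and $\Delta(t)$ are both $O(bL^{1/8})$. By Proposition 1(b), the same bound holds for $R_{j',i_{j'}}$ in every coordinate $j'$.

If $b'>b$, property (i) gives $|i-U_b|\le b^2L$. If $b'=b$, then $i-U_{b-1}\ge y_b$, and (iii) gives the same conclusion. Property (ii) gives $|i_{j'}|\le b^2L$ for $j'\ne j$. Hence, for the point $t^l$ associated with $b$,
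$$|t-t^l|\le Cb^2L\le r_l/\sqrt L.$$
Finally, $R_i\ge H_b$ by (6). This proves (c).

*Step 4: Proof of (13).* The shells in Proposition 1(c) contribute at most $1/L$ to $\Sigma_A$. On each of the $O(L)$ other shells, whp $\Delta_x\ge\tilde\Delta_x$, where $\tilde\Delta_x$ is half the minimum over all arms of $\underline R(x\min_j\lambda_j/2)$.

Let $E$ be the event that $H_1\ge y_0$ on every arm. Its probability tends to one as $y_0\to0$. By (8), with $C$ depending on $y_0$ but not on $A$,
$$\mathbb E\Big[\min\Big\{\frac{x}{L^2\tilde\Delta_x^2},\frac1{(c_0A)^2}\Big\};E\Big]\le\int_0^{(c_0A)^{-2}}\frac{C\,ds}{L\sqrt s}\le\frac{C}{LA}.$$
Sum over the shells and apply Markov's inequality. ∎

## 4 Convergence Analysis

### 4.1 Perturbing the Scenario Set

We consider three random modifications of the true problem. Each changes $\Delta(t)$ to $\Delta(t)+\mathcal E(f_t)$ for a linear functional $\mathcal E$, and each has a noise level $\epsilon$. Below, $I$ is a uniformly random $M$-element subset of $\{1,\dots,K\}$.

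*Sampling.* Pass to the SAA problem. Then $\epsilon^2:=K/N$ and
$$\mathcal E(f)=\frac KN\sum_{i=1}^N\big(f(\xi^i)-P_Kf\big).$$

*Deletion.* Remove the scenarios in $I$ and give equal weights to the others. Then $\epsilon^2:=M/K$ and
$$\mathcal E(f)=-\frac{K}{K-M}\sum_{k\in I}\big(f(\xi_k)-P_Kf\big).$$

*Replacement.* Replace the scenarios in $I$ by fresh draws $\xi_k'$ from $P$. Then $\epsilon^2:=2M/K$ and
$$\mathcal E(f)=\sum_{k\in I}\big(f(\xi_k')-Pf\big)-\sum_{k\in I}\big(f(\xi_k)-P_Kf\big)-M(P_K-P)f.$$

Given the scenarios, let $\pi^+$ be the probability that $t^*$ is a minimizer of the modified problem, and $\pi^-$ the probability that it is the only one. Let $\mathcal N$ be the standard normal distribution function. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $\kappa$ on $(0,\infty)$, and define
$$\Pi_\omega:=\prod_{l\ge1}\mathcal N(\Gamma_l/\omega),\qquad \Pi_0:=1,\qquad\Pi_\infty:=0.$$
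The generating functional of the Poisson process gives
$$\mathbb E\Pi_\omega=\exp\Big(-\kappa\int_0^\infty\big(1-\mathcal N(w/\omega)\big)\,dw\Big)=e^{-\beta\omega}.\tag{15}$$

**Proposition 3.** *If $\epsilon L\to\omega\in[0,\infty)$, then for each of the three modifications both $\pi^+$ and $\pi^-$ converge in distribution to $\Pi_\omega$. For sampling with $N\ge K/2$, this also holds when $\omega=\infty$.*

*Proof.* Fix $A$. Condition on the scenarios and on the auxiliary variables of Section 3, and work on the whp events obtained there. For replacement, Lemma 1(a) gives
$$M|(P_K-P)f_{t,t'}|\le C\epsilon^2\sqrt{xL}=o(\epsilon\sqrt x)$$
when $x\ge\max\{L,|t-t'|\}$. In all three cases, Lemma 1 therefore yields
$$\mathbb E\sup_{|t-t'|\le x}\mathcal E(f_{t,t'})^2\le C\epsilon^2x\qquad(x\ge L).\tag{16}$$

*The noise at the near ties.* Suppose $\omega>0$. We claim that the variables $\mathcal E(f_{t^l})/(\epsilon d_l)$ are asymptotically independent and standard normal. For $P'\in\{P,P_K\}$, Lemma 1(a) and Proposition 2(b) give
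$$KP'|f_{t^l}f_{t^{l'}}|\le Cr_l=o(d_ld_{l'})\quad(l<l'),$$
$$K\,|P'f_{t^l}|\,|P'f_{t^{l'}}|\le Cr_lr_{l'}/K=o(d_ld_{l'})\quad(l\le l').$$
Hence their covariance matrix tends to the identity.

The normalized summands are $O(\epsilon/d_l)$ for sampling, and $O(1/(\epsilon d_l))$ in the other cases. These bounds tend to zero. A sum of independent variables, or of draws without replacement [9], is asymptotically normal when its centered summands are uniformly negligible compared with its standard deviation. The Cramér–Wold device proves the claim, since $\nu$ is tight and the two random sums in the replacement case are independent.

If $t^*$ remains optimal, then $\mathcal E(f_{t^l})\ge-\Delta(t^l)$ for every $l$. Therefore
$$\pi^+\le\prod_{l\le\nu}\mathcal N\big(w_l/(\epsilon L)\big)+o_P(1).\tag{17}$$
For $\omega=\infty$, the right side is $2^{-\nu}+o_P(1)$. Letting $A\to\infty$ settles this case.

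*The matching lower bound.* Let $0<\omega<\infty$. We divide the points $t\ne t^*$ into three classes.

First let $r(t)<x_0$. By (16), the noise is uniformly $O_P(\epsilon\sqrt{x_0})=o_P(1)$. By (12), it cannot cancel a gap of at least $\Delta_{\min}$. If instead $f_t$ vanishes on all the scenarios, then $\mathcal E(f_t)=0$ for sampling and deletion. The same holds for replacement unless a fresh draw falls in $\mathcal B(t^*,x_0)$, which has probability $O(\epsilon^2x_0)=o(1)$.

Next let $t\in\mathcal S_A$. Proposition 2(c), together with (16) centered at $t^l$, gives uniformly
$$\Delta(t)+\mathcal E(f_t)\ge\Delta(t^l)+\mathcal E(f_{t^l})-o_P(\epsilon d_l).$$
All these quantities are positive with probability at least $\prod_l\mathcal N(w_l/\omega)-o_P(1)$.

Every remaining point lies in a shell $x$ and satisfies $\Delta(t)\ge\max\{\Delta_x,c_0A\sqrt x/L\}$. By (16) and a union bound over the shells, the probability that one of them becomes as good as $t^*$ is at most $C(\epsilon L)^2\Sigma_A$. Here $C$ does not depend on $A$. Thus
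$$\pi^-\ge\prod_{l\le\nu}\mathcal N(w_l/\omega)-C\omega^2\Sigma_A-o_P(1).\tag{18}$$
Let $K\to\infty$ and then $A\to\infty$ in (17) and (18). Proposition 2(a) and (13) give the result.

If $\omega=0$, the first and third classes are handled in the same way. In the second class, the noise is $O_P(\epsilon d_l)=o_P(\Delta(t^l))$ by (16) and Proposition 2(a). Hence $\pi^-\to1$ in probability. ∎

### 4.2 A Lower Bound for Arbitrary Methods

Consider any method that reads entries of the list $\xi_1,\dots,\xi_K$ and outputs a first stage decision. It may be randomized and adaptive. It may know $P$ and all deterministic data, and its computing time is unrestricted. Probabilities below include the draw of the scenarios.

**Theorem 1.** *Assume (A1)–(A3). The following hold as $K\to\infty$, uniformly in $0\le M<K$.*

*(a) Every method that leaves at least $M$ scenarios unread outputs an optimal solution of (1) with probability at most*
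$$\exp\Big(-\frac{2m}{3\pi}\sqrt{\frac{M}{2K}}\,\log K\Big)+o(1),$$
*where the error term does not depend on the method.*

*(b) Deleting $M$ scenarios at random and solving the remaining equally weighted problem gives an optimal solution of (1) with probability*
$$\exp\Big(-\frac{2m}{3\pi}\sqrt{\frac{M}{K}}\,\log K\Big)+o(1).$$

*Proof.* By passing to subsequences, we may assume that $ML^2/K$ converges in $[0,\infty]$. Suppose first that the limit is finite. Part (b) is then Proposition 3 for deletion, combined with (15).

For (a) we compare two completions of the observed data, a standard device in the study of noise sensitivity (see, e.g., [4]). We may assume that the method reads exactly $K-M$ scenarios. Given its history, the unread scenarios are iid with law $P$, and the objective does not depend on their order. So we may also assume that the unread set is chosen uniformly in advance.

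Let $p$ be the conditional probability of success, given the read scenarios and the internal randomness of the method. Complete the list twice, independently. With conditional probability $p^2$, the output is optimal for both completions. The two lists are related by replacement, and the first has a unique optimal tender whp. Hence
$$(\mathbb Ep)^2\le\mathbb Ep^2\le\mathbb E\pi^++o(1)=\exp\big(-\beta L\sqrt{2M/K}\big)+o(1).$$
This proves (a).

If $ML^2/K\to\infty$, apply (a) with $M$ reduced to $\lfloor AK/L^2\rfloor$ and let $A\to\infty$. The success probability of every method then tends to zero, including that of the method in (b). ∎

Thus, for a prescribed success probability in $(0,1)$, the largest number of scenarios that can be left unread is of order $K/\log^2K$. Random deletion attains this number asymptotically within a factor of two.

### 4.3 The Sample Size

**Theorem 2.** *Assume (A1)–(A3). If $K\to\infty$ and $\sqrt{K/N}\log K\to\omega\in[0,\infty]$, then $\pi_{K,N}$ converges in distribution to $\Pi_\omega$. Consequently,*
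$$\sup_{N\ge1}\Big|\mathbb E\pi_{K,N}-\exp\Big(-\frac{2m}{3\pi}\sqrt{\frac KN}\,\log K\Big)\Big|\longrightarrow0.\tag{19}$$

*Proof.* Whp $\pi_{K,N}=\pi^-$ for sampling, so Proposition 3 applies when $N\ge K/2$. If $N<K/2$, the SAA method leaves at least $K/2$ scenarios unread, and Theorem 1(a) gives $\mathbb E\pi_{K,N}\to0$. Formula (19) follows from (15) by passing to subsequences. ∎

In particular, if $N=o(K\log^2K)$, then for all but a vanishing fraction of scenario sets the success probability tends to zero. For fixed $\alpha\in(0,1)$, the smallest sample size with $\mathbb E\pi_{K,N}\ge1-\alpha$ satisfies
$$N\sim\Big(\frac{2m}{3\pi\log(1/(1-\alpha))}\Big)^2K\log^2K.\tag{20}$$

The fixed accuracy estimate of [1] is logarithmic in $K$ and in $1/\alpha$, and essentially linear in $m$. By contrast, (20) is superlinear in $K$, and its coefficient is quadratic in $m$ and, for small $\alpha$, in $1/\alpha$.

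Formula (20) also improves on what that estimate gives for exact optimality. By Proposition 1, the gap between the two best candidate points is $O_P(1/K)$. With an accuracy below this gap and a variance parameter of order one, the estimate of [1] asks for at least of the order of $K^2\log K$ samples.

### 4.4 The Exponential Rate

**Theorem 3.** *Assume (A1)–(A3). Whenever the optimal tender is unique, which holds whp, the limit*
$$\gamma_K:=-\lim_{N\to\infty}\frac1N\log(1-\pi_{K,N})$$
*exists in $(0,\infty]$. For every $w\ge0$,*
$$\lim_{K\to\infty}\mathbb P\Big(\gamma_K>\frac{w^2}{2K\log^2K}\Big)=\exp\Big(-\frac{2m}{3}\sqrt{\frac2\pi}\,w\Big).\tag{21}$$

*Proof.* The breakpoint hyperplanes of the scenarios and the linear pieces of $\Phi$ divide the feasible set into finitely many relatively open polytopes. Let $V$ be the set of their vertices. The SAA objective is lower semicontinuous and is affine on each polytope. Its value at a point is therefore at least a strict convex combination of its values at the vertices of the polytope containing that point. Hence SAA fails exactly when some $t\in V\setminus\{t^*\}$ has an SAA value no larger than that of $t^*$.

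For any $t\ne t^*$, Cramér's theorem shows that the probability of this comparison has exponential rate
$$\gamma(t)=\sup_{s\ge0}\Big\{\frac{s\Delta(t)}K-\log P_Ke^{-s(f_t-P_Kf_t)}\Big\}.$$
Each such comparison implies failure, whether or not $t\in V$. Thus the limit exists and $\gamma_K=\min_{t\ne t^*}\gamma(t)$.

If $f_t$ vanishes on the scenarios, then $\gamma(t)=\infty$. Otherwise, Bernstein's bound gives
$$\frac1{2KL^2\gamma(t)}\le\frac{KP_Kf_t^2}{L^2\Delta(t)^2}+\frac{C}{L^2\Delta_{\min}}.$$
The last term is $o_P(1)$ by (12). Fix $A$ and bound the first term on the right by Lemma 1(a) and Proposition 2. It is $o_P(1)$ when $r(t)<x_0$. It is at most $(1+o(1))w_l^{-2}$ for some $l$ when $t\in\mathcal S_A$. At all other points it is at most $C/A^2$, with $C$ independent of $A$.

For the reverse inequality, take $t=t^l$. Since $f_{t^l}$ is bounded, the logarithm in the formula for $\gamma(t^l)$ equals $(1+o(1))s^2d_l^2/(2K)$, uniformly for $0\le s\le3\Delta(t^l)/d_l^2=o(1)$. The expression in braces is concave, vanishes at zero, and is negative at the right end of this interval. Its supremum is therefore attained in the interval, and $2KL^2\gamma(t^l)\sim w_l^2$.

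With an empty maximum read as zero, we have shown that
$$\max_lw_l^{-2}-o_P(1)\le\frac1{2KL^2\gamma_K}\le\max\Big\{\max_lw_l^{-2},\ \frac C{A^2}\Big\}+o_P(1).$$
Let $K\to\infty$ and then $A\to\infty$. By Proposition 2(a), $L\sqrt{2K\gamma_K}$ converges in distribution to $\Gamma_1$, which is exponential with rate $\kappa$. ∎

Any bound of the form (4) must have $\gamma\le\gamma_K$, whatever its prefactor. The union bound over $V$ attains $\gamma_K$. Hence (21) describes the best possible exponent in (4).

## 5 Concluding Remarks

For iid scenario sets satisfying (A1)–(A3), we have determined the sample size at which SAA becomes exactly optimal and the exponent with which its failure probability then decays. We have also shown that no method can avoid reading almost the whole scenario set. In this setting, the logarithmic dependence on $K$ obtained in [1] for a fixed accuracy cannot be extended to exact optimality.

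Our results do not cover minima on the boundary of $\mathcal X$ or at kinks of $\Phi$. They also do not cover structured scenario sets, such as the product grid in the test problem of [1]. The factor of two between the two parts of Theorem 1 remains open.

Finally, when $N$ is proportional to $K$, we prove only that the success probability vanishes. Spitzer's exponent for Brownian motion in a wedge [18] suggests that it behaves like $K^{-2m\phi/(3(\pi-\phi))+o(1)}$, where $\phi=\arctan\sqrt{K/N}$. This agrees with (19) for small $\phi$, but we leave it as a conjecture.
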